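# REGULARIZED ESTIMATING EQUATIONS FOR CLUSTERED SPATIAL POINT PROCESSES WITH FEW OR NO DUMMY POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The oracle property of regularized estimating equations for a log-linear intensity has been established when the covariates are known everywhere, or at dummy points whose number grows in proportion to the volume of the domain. We show that covariate values at the events alone suffice. The setting is a fixed number of bounded covariates that are mean-square continuous on average, and a clustered process under moment, maximal-correlation and nondegeneracy conditions that cover Neyman–Scott processes with bounded dispersal densities. An equation based on close pairs of events yields consistency, sparsity and asymptotic normality at the usual rate. For a domain of volume $N$, covariates varying at scale $h\le1$, and $M$ dummy points on average, the estimation error has order $\{Nh^d+\min(M,N)\}^{-1/2}$, and this order is minimax. The asymptotic covariance never exceeds that of the weighted estimating equation with the same data. For large, tight clusters, the estimator without dummy points has an arbitrarily smaller variance than quasi-likelihood with complete covariates.

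*Key words and phrases:* Adaptive Lasso, incomplete covariate data, minimax rate, oracle property, spatial point patterns, variable selection.

## 1. Introduction

Covariates in a point pattern study are often easiest to measure where the events are. Soil can be sampled at each tree that is found, and exposure can be recorded at the home of each patient. Regression for the intensity, however, customarily compares these values with the values in the rest of the domain, which may be costly or impossible to obtain.

For clustered processes, the comparison is made through the Poisson score (Waagepetersen (2007); Guan and Loh (2007)), a weighted score (Guan and Shen (2010)), or quasi-likelihood, which is optimal among first-order equations (Guan, Jalilian and Waagepetersen (2015)). Thurman, Fu, Guan and Zhu (2015) penalized the weighted score. Their Theorem 1 gives consistency, sparsity and asymptotic normality at the rate $|D_n|^{1/2}$ on a growing domain $D_n$. Choiruddin, Coeurjolly and Letué (2018, 2023) extended it to other penalties and to a diverging number of covariates.

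All of these scores contain an integral over the domain. It can be estimated from random dummy points (Rathbun, Shiffman and Gwaltney (2007); Waagepetersen (2008); Baddeley et al. (2014)), and Choiruddin, Coeurjolly and Letué (2018) proved the oracle property for a logistic version. This adds a variance inversely proportional to the number of dummy points, so the rate $|D_n|^{1/2}$ requires a number of order $|D_n|$. The variational estimator of Coeurjolly and Møller (2014) avoids the integral, but needs smooth covariates and their spatial derivatives at the events.

Here we prove the three conclusions of Thurman et al. (2015) with few dummy points, or none, and without derivatives. The idea is simple. Dummy points see the distribution of the covariates, events see it exponentially tilted by the coefficient $\beta$, and close pairs of events see it tilted by roughly $2\beta$. Existing methods compare the first two. Comparing the last two also identifies $\beta$, and the unknown pair correlation function enters only through one constant. We combine the two comparisons and show that the resulting rate cannot be improved. As in Thurman et al. (2015), the covariates are nonrandom and fixed in number. Our mixing condition differs from the strong mixing usual in this literature, and we assume moments of order eight and a mild continuity of the covariates.

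Several ingredients are borrowed. Inverse-intensity weights go back to Stoyan and Grabarnik (1991), and our contrast is a smoothed inhomogeneous $K$-function (Baddeley, Møller and Waagepetersen (2000)). Schlather, Ribeiro and Diggle (2004) used the mean mark of points that have a neighbor to detect dependence between marks and locations, and Diggle, Menezes and Su (2010) fitted parametric models for such dependence. The penalization follows Zou (2006) and Wang and Leng (2007).

Section 2 describes the model and the data, and Section 3 constructs the estimator. Section 4 states its properties and the lower bound. Section 5 gives an efficiency comparison and Section 6 concludes. Proofs are in the supplementary materials at the end.

## 2. Model

### 2.1. Clustered processes

Let $D_n=[0,n)^d$ and $N=|D_n|=n^d$. Let $X$ be a simple point process on $\mathbb R^d$ with intensity
$$\lambda(s)=\mu\exp\{x(s)^T\beta\},$$
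where $x(s)\in\mathbb R^p$ is nonrandom and $\log\mu$ is an unpenalized intercept. Write $\beta=(\beta_1^T,\beta_2^T)^T$, where $\beta_1$ has $q\ge1$ nonzero entries and $\beta_2=0$. The pair correlation function $g$ is unknown and translation invariant, so that
$$E\sum_{s\ne u\in X}f(s,u)=\iint f(s,u)\lambda(s)\lambda(u)g(s-u)\,ds\,du. \tag{2.1}$$
Let $\rho^*(r)$ be the supremum of the correlations between square-integrable functions of $X\cap A$ and of $X\cap A'$, over Borel sets $A,A'$ at distance at least $r$.

The main examples are Cox processes with random intensity $\lambda(s)Z(s)$, where $Z$ is stationary with mean one. A Neyman–Scott process has $Z(s)=\kappa^{-1}\sum_c\varphi(s-c)$, where the parents $c$ are Poisson with intensity $\kappa$ and $\varphi$ is a dispersal density.

### 2.2. Covariate data

The dummy points form a Poisson process $Y$ with known intensity $m=m_n$, independent of $X$. We observe $X\cap D_n$, $Y\cap D_n$, and the values of $x$ at these points only. The case $m=0$ means that covariates are recorded at the events alone. We also allow $m=\infty$, meaning that $x$ is known throughout $D_n$. For $0<m<\infty$, let $\nu$ put mass $1/m$ at each point of $Y$. For $m=\infty$, let $\nu$ be Lebesgue measure.

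## 3. Statistical Inference

### 3.1. Estimating equations

Choose a bandwidth $h=h_n\in(0,1]$ and put
$$k(s)=\prod_{j=1}^d\tfrac32(1-|s_j|)_+^2,\qquad k_h(s)=h^{-d}k(s/h).$$
The Fourier transform $\hat k(\omega)=\prod_j6(\omega_j-\sin\omega_j)/\omega_j^3$ is strictly positive. Let $D^-=[1,n-1)^d$. For $\theta$ in a known closed ball $\Theta\subset\mathbb R^p$, define $e_\theta(s)=\exp\{-x(s)^T\theta\}$ and
$$\eta(s;\theta)=\sum_{u\in X\setminus\{s\}}k_h(s-u)e_\theta(u),\qquad \langle f\rangle_\theta=\frac1N\sum_{s\in X\cap D^-}e_\theta(s)f(s).$$
Inside $\langle\cdot\rangle_\theta$, $\eta$ stands for $\eta(\cdot;\theta)$. Since $e_\beta\lambda=\mu$, (2.1) gives, for every bounded nonrandom $f$,
$$E\langle f(\eta-\tau)\rangle_\beta=0,\qquad \tau=\mu\int k_hg. \tag{3.1}$$
Taking $f=(1,x^T)^T$ and eliminating $\tau$ gives the pair estimating function
$$U_P(\theta)=\big\langle\{x-x_P(\theta)\}\eta\big\rangle_\theta,\qquad x_P(\theta)=\langle x\rangle_\theta/\langle1\rangle_\theta .$$
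It uses covariates only at the events. To select a root, we minimize over $\Theta$ the contrast
$$K(\theta)=\langle\eta\rangle_\theta/\langle1\rangle_\theta^2,$$
which measures how clustered the reweighted pattern looks. Let $\tilde\beta^P$ be a zero of $U_P$ nearest to a minimizer of $K$.

If $m>0$, we also use the weighted equation of Guan and Shen (2010), with a given weight $w$ and with the integral computed by $\nu$. Eliminating the intercept gives
$$U_W(\theta)=\frac1N\sum_{s\in X\cap D_n}w(s)\{x(s)-x_W(\theta)\},\qquad x_W(\theta)=\frac{\int_{D_n}wx\,e^{x^T\theta}d\nu}{\int_{D_n}w\,e^{x^T\theta}d\nu}.$$
Let $\tilde\beta^W$ be its zero. If $m=0$, all components with index $W$ are omitted.

Let $\bar x_P$ be the average of $x$ over $D^-$, let $y=(x-\bar x_P)1_{D^-}$, and let $\bar x_W=\int_{D_n}wx\lambda/\int_{D_n}w\lambda$. The sensitivity matrices are
$$A_P=\frac{\mu^2}N\iint(k_hg)(s-u)\,y(s)y(u)^Tds\,du,\qquad A_W=\frac1N\int_{D_n}w\,(x-\bar x_W)(x-\bar x_W)^T\lambda .$$
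A region $B\subset D_n$ contributes the centered vectors
$$\psi_P(B)=\frac1N\sum_{s\in X\cap B}e_\beta(s)y(s)\{\eta(s;\beta)-\tau\},$$
$$\psi_W(B)=\frac1N\Big\{\sum_{s\in X\cap B}w(s)\{x(s)-\bar x_W\}-\int_Bw\,(x-\bar x_W)\lambda\,d\nu\Big\}.$$
Stack $A_P^{-1}\psi_P(B)$ and $A_W^{-1}\psi_W(B)$ into $\zeta(B)$, and put $\Omega=\operatorname{Var}\zeta(D_n)$.

To estimate $\Omega$, partition $D_n$ into blocks $B$ by a grid with integer spacing $\ell_n$, and set $\hat\Omega=\sum_B\hat\zeta(B)\hat\zeta(B)^T$. The hats indicate the following substitutions.

- In the $P$ component, $(\beta,\bar x_P,\tau,A_P)$ is replaced by $(\theta,\,x_P(\theta),\,\langle\eta\rangle_\theta/\langle1\rangle_\theta,\,-\partial U_P/\partial\theta^T)$ at $\theta=\tilde\beta^P$.
- In the $W$ component, $(\beta,\bar x_W,\mu,A_W)$ is replaced by $(\theta,\,x_W(\theta),\,\sum_{X\cap D_n}w/\int_{D_n}we^{x^T\theta}d\nu,\,-\partial U_W/\partial\theta^T)$ at $\theta=\tilde\beta^W$.

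### 3.2. Regularized estimating equations

The effective sample sizes are
$$r_P=Nh^d,\qquad r_W=N\min(m,1),\qquad r_n=r_P+r_W.$$
Stack $\tilde\beta^P$ and $\tilde\beta^W$ into $\tilde\beta$, and stack the corresponding $p\times p$ identity matrices into $J$. Our estimate $\hat\beta$ minimizes
$$\frac12(\tilde\beta-J\theta)^T\hat\Omega^{-1}(\tilde\beta-J\theta)+r_n\sum_{j=1}^p\gamma_j|\theta_{(j)}| \tag{3.2}$$
over $\mathbb R^p$, where $\theta_{(j)}$ is the $j$th coordinate and the $\gamma_j\ge0$ may be random. Put $H=J^T\Omega^{-1}J$ and $\hat H=J^T\hat\Omega^{-1}J$. The unpenalized minimizer is $\check\beta=\hat H^{-1}J^T\hat\Omega^{-1}\tilde\beta$. Quantities that are undefined may be set arbitrarily, since this happens with probability tending to zero.

## 4. Asymptotic Properties

The dimensions $p$ and $q$ are fixed. The covariates, the parameters and the law of $X$ may depend on $n$, provided the following conditions hold uniformly.

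**(A.1)** The function $g-1$ is continuous and positive semidefinite. The product densities of $X$ of orders up to eight are bounded, and $\rho^*(r)\to0$ as $r\to\infty$.

**(A.2)** The functions $x$ and $\log\lambda$ are bounded, and $\beta$ stays in a compact subset of the interior of $\Theta$. The empirical covariance matrix of $x$ over $D_n$ has eigenvalues bounded away from zero, and
$$\inf_{\varepsilon>0}\ \limsup_n\ \frac1N\int_{D_n}\int_{[-1,1]^d}|x(s+\varepsilon h_nt)-x(s)|^2\,dt\,ds=0. \tag{4.1}$$

**(A.3)** $r_P\to\infty$, and either $m=0$ or $r_W\to\infty$. The weight $w$ is bounded away from zero and infinity. Also $\ell_n\to\infty$ and $\ell_n/n\to0$.

**(A.4)** The joint covariance matrix of $r_P^{1/2}\psi_P(D_n)$ and $r_W^{1/2}\psi_W(D_n)$ has eigenvalues bounded away from zero.

For any fixed $h$, (4.1) holds for uniformly continuous covariates and for images with a fixed pixel size. By the ergodic theorem, it also holds for almost every realization of a bounded, measurable, stationary ergodic field. A shrinking $h_n$ accommodates rougher covariates, such as arbitrary images with pixels of side $h_n$.

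**Proposition 1.** *(i) For a Cox process, (A.1)–(A.3) imply (A.4). (ii) A Neyman–Scott process with bounded intensity and bounded dispersal density satisfies (A.1).*

Let $a_n=\max_{j\le q}\gamma_j$ and $b_n=\min_{j>q}\gamma_j$. A subscript 1 denotes the first $q$ coordinates. For $m>0$, let $\Sigma_W=\operatorname{Var}\{A_{W,11}^{-1}\psi_{W,1}(D_n)\}$ be the sandwich covariance of the weighted equation fitted to the true covariates.

**Theorem 1.** *Assume (A.1)–(A.4), and let $a_n=O_p(r_n^{-1/2})$.*

*(a) With probability tending to one, (3.2) has a unique global minimizer, and $|\hat\beta-\beta|=O_p(r_n^{-1/2})$.*

*(b) If also $r_n^{1/2}b_n\to\infty$ in probability, then $P(\hat\beta_2=0)\to1$.*

*(c) If, further, $a_n=o_p(r_n^{-1/2})$, then*
$$H_{11}^{1/2}(\hat\beta_1-\beta_1)\xrightarrow{d}N(0,I_q),$$
*and the same holds with $\hat H_{11}$ in place of $H_{11}$. The eigenvalues of $H_{11}$ have exact order $r_n$.*

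*(d) If $m>0$, then $H_{11}^{-1}\le\Sigma_W$ as positive semidefinite matrices. The eigenvalues of $\Sigma_W$ have exact order $1/r_W$.*

For fixed $h$, $r_n$ has order $|D_n|$ whatever the number of dummy points. In particular, (a)–(c) hold at the rate $|D_n|^{1/2}$ when there are none. For $m=\infty$, $|D_n|\Sigma_W$ is the slope block of the covariance in Theorem 1 of Thurman et al. (2015), so (d) shows that nothing is lost in their setting. For fixed $h$ and $m\to0$, the ratio of our variance to that of the weighted equation tends to zero.

When $\beta$ is fixed, $\gamma_j=\log r_n/(r_n|\check\beta_{(j)}|)$ meets all the requirements on the penalty. The estimate $\langle1\rangle_{\hat\beta}N/|D^-|$ of $\mu$ also has error $O_p(r_n^{-1/2})$.

The next result shows that $r_n$ is the best possible rate. Let $\mathcal X_n$ be the set of maps $x:\mathbb R^d\to\{-1,1\}^p$ that are constant on the cells of the grid $h_n\mathbb Z^d$ and have empirical covariance at least $I_p/2$ over $D_n$.

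**Theorem 2.** *Fix $\beta$, $\mu_0>0$, and a stationary field $Z\ge0$ with mean one and finite variance. Let $X$ be the Cox process driven by $\mu e^{x^T\theta}Z$, observed as in Section 2.2, and suppose $r_n\to\infty$. There is $c>0$ such that all estimators $T_n$ satisfy*
$$\liminf_n\ \sup\ P\big(|T_n-\theta|\ge c\,r_n^{-1/2}\big)\ge1/4 .$$
*The supremum is over $x\in\mathcal X_n$, $\mu\in[\mu_0,2\mu_0]$, and $\theta$ equal to $\beta$ or to $\beta$ with its first coordinate increased by $2c\,r_n^{-1/2}$.*

The bound applies even if the true covariate set and the law of $Z$ are known. For the Neyman–Scott processes in Proposition 1, and under (A.3), Theorem 1(a) holds along every sequence in this class, so the two rates match. Over this class, the rate $|D_n|^{1/2}$ is attainable when $h_n^d+m_n$ stays away from zero, and is not attainable when $h_n^d+m_n\to0$.

## 5. Efficiency Example

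Let $p=q=1$, and let $x$ be bounded and Lipschitz with empirical variance bounded away from zero. Consider a Neyman–Scott process with fixed $\mu,\beta,\kappa$, whose dispersal density is bounded and supported in the ball of radius $\omega$ about zero. The quantity $M_0=\inf_s\lambda(s)/\kappa$ is a lower bound on the mean cluster size.

Let $\sigma_n^2=H^{-1}$ be our variance with $m=0$ and $h=\sqrt\omega$. Let $\sigma_{n,\mathrm{QL}}^2$ be the infimum of the sandwich variances of the slope over all first-order equations $\sum_{X\cap D_n}f-\int_{D_n}f\lambda=0$, with $f$ taking values in $\mathbb R^2$ and $x$ completely known. This class contains every weighted equation and quasi-likelihood.

**Proposition 2.**
$$\limsup_{\omega\to0}\ \limsup_{n\to\infty}\ \frac{\sigma_n^2}{\sigma_{n,\mathrm{QL}}^2}\le\frac{M_0+2}{M_0^2}.$$

For tight clusters, the events alone can therefore reduce the variance by a factor of about the cluster size. A first-order equation treats a cluster as essentially one observation, whereas the pair equation learns the local intensity from the size of the cluster.

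## 6. Conclusions and Discussion

The oracle property does not depend on knowing the covariates away from the events. Under our conditions, dummy points improve the order of the error only when their number exceeds the order of $|D_n|h^d$.

Translation invariance of $g$ is essential, since otherwise a change in clustering could imitate a change in intensity. We have not treated a diverging number of covariates, a data-driven bandwidth, or finite-sample performance. The lower bound concerns the rate, and we do not claim that the constant in Theorem 1(c) is optimal.

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. Unit cells are written $C_i=i+[0,1)^d$.

### S1. Two lemmas

The pair $(X,Y)$ has the same coefficient $\rho^*$ as $X$. Indeed, given $X$, its restrictions to disjoint sets are independent, and integrating out $Y$ preserves covariances and reduces variances.

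We use two inequalities for centered variables $V_j$ such that any two disjoint subfamilies have maximal correlation at most $\rho<1$:
$$\frac{1-\rho}{1+\rho}\sum EV_j^2\le E\Big(\sum V_j\Big)^2\le\frac{1+\rho}{1-\rho}\sum EV_j^2, \tag{S.1}$$
$$E\Big(\sum V_j\Big)^4\le C_\rho\Big\{\sum EV_j^4+\Big(\sum EV_j^2\Big)^2\Big\}. \tag{S.2}$$
The first follows by comparing $\sum V_j$ with $\sum\pm V_j$ and averaging over the signs (Bradley (1992)). The second is contained in Theorem 2.1 of Utev and Peligrad (2003).

**Lemma 1.** *For $i\in\mathbb Z^d\cap D_n$, let $\xi_i$ be a centered vector of fixed dimension that depends on $(X,Y)$ only in $i+[-1,2]^d$. Put $\xi(B)=\sum_{i\in B}\xi_i$.*

*(i) $E|\xi(B)|^2\le C\sum_{i\in B}E|\xi_i|^2$ and $E|\xi(B)|^4\le C\{\sum_{i\in B}E|\xi_i|^4+(\sum_{i\in B}E|\xi_i|^2)^2\}$.*

*(ii) Suppose $\max_iE|\xi_i|^2=O(1/N)$ and $\sum_iE|\xi_i|^4\to0$, and let $V_n=\operatorname{Var}\xi(D_n)$. Then $Ee^{\mathrm it^T\xi(D_n)}-e^{-t^TV_nt/2}\to0$ for each $t$. Moreover, summing over the blocks, $\sum_B\xi(B)\xi(B)^T-V_n\to0$ in probability.*

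*Proof.* It suffices to treat scalars. For (i), split $\mathbb Z^d$ into the residue classes modulo an integer $R$ with $\rho^*(R-3)\le1/2$. Apply (S.1) and (S.2) in each class, and then Minkowski's inequality.

For (ii), fix $j$ and divide $D_n$ into $j$ nearly equal slabs separated by gaps of width $\lceil\sqrt n\rceil$. By (i), the gaps contribute $o(1)$ in $L^2$. The slab sums $S_1,\dots,S_j$ satisfy $ES_a^2\le C/j$ and $ES_a^4\le C/j^2+o(1)$. Since $\rho^*(\sqrt n-3)\to0$, we have $\sum_aES_a^2=V_n+o(1)$ and
$$Ee^{\mathrm it\sum_aS_a}=\prod_aEe^{\mathrm itS_a}+o(1).$$
By Taylor expansion, the product differs from $e^{-t^2V_n/2}$ by at most $C_tj^{-1/2}+o(1)$. Let $n\to\infty$ and then $j\to\infty$.

Next, remove strips of width $\lceil\sqrt{\ell_n}\rceil$ along the upper faces of each block $B$, leaving $B^\circ$. Only $o(N)$ cells are removed. Thus (i) and (S.1) give
$$V_n=\sum_BE\xi(B^\circ)^2+o(1)=\sum_BE\xi(B)^2+o(1).$$
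Finally, apply (S.1) to the centered squares $\xi(B)^2$ within each of the $2^d$ parity classes of blocks. This gives
$$\operatorname{Var}\sum_B\xi(B)^2\le C\sum_BE\xi(B)^4\le C\Big(\sum_iE\xi_i^4+\ell_n^d/N\Big)\to0.\qquad\square$$

**Lemma 2.** *Let $G_\delta(s)$ be $x(s)^T\delta$ or $\exp\{x(s)^T\delta\}$. Let $f$ equal $G_\delta$ minus its average on $D^-$, and let $f=0$ outside $D^-$. Uniformly for $\delta$ in a bounded set and all large $n$,*
$$\frac1N\iint(k_hg)(s-u)f(s)f(u)\,ds\,du\ge c|\delta|^2 .$$

*Proof.* A variance is half a mean squared difference, and the exponential is bi-Lipschitz on bounded intervals. Hence (A.2) gives $\|f\|_2^2\ge c|\delta|^2N$. Also $|f|\le C|\delta|$ and $|G_\delta(s)-G_\delta(u)|\le C|\delta||x(s)-x(u)|$.

By (4.1), and because the boundary layer has volume $o(N)$, we can fix $\varepsilon$ such that for large $n$
$$\tfrac12\|f\|_2^2\ge2^{-d}\int_{[-1,1]^d}\|f(\cdot+\varepsilon ht)-f\|_2^2\,dt=\frac2{(2\pi)^d}\int\Big\{1-\prod_j\frac{\sin(\varepsilon h\omega_j)}{\varepsilon h\omega_j}\Big\}|\hat f(\omega)|^2d\omega .$$
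The factor in braces is nonnegative, and is at least $1/2$ when $|h\omega|_\infty\ge2/\varepsilon$. So at least half of $\int|\hat f|^2$ comes from $|h\omega|_\infty<2/\varepsilon$. On that set $\hat k(h\omega)$ is bounded below, which proves the claim with $g$ replaced by 1.

The product $k_h(g-1)$ of two positive semidefinite functions is positive semidefinite, so restoring $g$ can only increase the integral. $\square$

### S2. Proof of Theorem 1

*Step 1: moments.* Put
$$T_P(B)=\#(X\cap B)+\sum_{s\in X\cap B\cap D^-}\eta(s;0),\qquad T_W(B)=\#(X\cap B)+\nu(B).$$
Consider the number of ordered pairs of distinct events $(s,u)$ with $s\in C_i$ and $|s-u|_\infty\le h$. Each of its first four moments is a finite sum of integrals of product densities of order at most eight. Each integral is over a bounded region in which at least two distinct points lie within distance $h$ in the maximum norm, and is therefore $O(h^d)$. Together with the Poisson moments of $Y$, this gives, for $j=1,2,4$,
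$$ET_P(C_i)^j\le C(r_P/N)^{1-j},\qquad ET_W(C_i)^j\le C(r_W/N)^{1-j}. \tag{S.3}$$

By Lemma 1(i), a sum with bounded nonrandom summands, divided by $N$, deviates from its mean by

- $O_p(N^{-1/2})$ if it is a sum over events;
- $O_p(r_P^{-1/2})$ if it is a $k_h$-weighted sum over pairs;
- $O_p(r_W^{-1/2})$ if it is a $\nu$-integral.

The first three $\theta$-derivatives of the averages in Section 3 are bounded on $\Theta$ by $CT_P(D_n)/N$ or $CT_W(D_n)/N$. These are less than a constant with probability tending to one. By a finite net argument, the deviations are $o_p(1)$ uniformly on $\Theta$. In particular, the denominators stay away from zero, and $U_P$ and $U_W$ have bounded second derivatives with probability tending to one.

*Step 2: the contrast.* Let $\delta=\beta-\theta$, let $\bar G$ be the average of $G=e^{x^T\delta}$ on $D^-$, and let $f=(G-\bar G)1_{D^-}$. By (2.1),
$$E\langle1\rangle_\theta=\mu\bar G+O(1/n),\qquad E\langle\eta\rangle_\theta=\frac{\mu^2}N\iint_{D^-\times D^-}(k_hg)(s-u)G(s)G(u)+O(1/n).$$
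Substitute $G=\bar G+f$. As $\int f=0$, the cross terms are boundary effects of order $1/n$. Uniformly on $\Theta$, therefore,
$$K(\theta)=\int k_hg+\frac1{N\bar G^2}\iint(k_hg)(s-u)f(s)f(u)+o_p(1).$$
The second term vanishes at $\theta=\beta$. By Lemma 2 it is at least $c|\theta-\beta|^2$. Thus every minimizer of $K$ is consistent.

*Step 3: the preliminary estimates.* Since $\langle x-x_P(\theta)\rangle_\theta=0$, we may write $U_P(\theta)=\langle\{x-x_P(\theta)\}(\eta-\tau)\rangle_\theta$. We have $x_P(\beta)-\bar x_P=O_p(N^{-1/2})$, so (3.1) gives
$$U_P(\beta)=\psi_P(D_n)-\{x_P(\beta)-\bar x_P\}\langle\eta-\tau\rangle_\beta=\psi_P(D_n)+o_p(r_P^{-1/2}).$$

Now differentiate at $\beta$. The terms from differentiating $x_P(\theta)$ and the outer weight $e_\theta(s)$ retain the factor $\eta-\tau$, and are $o_p(1)$ by (3.1) and Step 1. The term from differentiating $\eta$ gives
$$-\frac{\partial U_P(\beta)}{\partial\theta^T}=\frac{\mu^2}N\iint(k_hg)(s-u)\,y(s)x(u)^T+o_p(1)=A_P+o_p(1),$$
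where the last equality uses $\int y=0$. The matrix $A_P$ is bounded, and by Lemma 2 its eigenvalues are bounded below.

Hence, with probability tending to one, $\theta\mapsto\theta+A_P^{-1}U_P(\theta)$ maps a small ball of fixed radius about $\beta$ into itself and contracts by a factor of at most $1/2$. So $U_P$ has exactly one zero in this ball, at distance $O_p(r_P^{-1/2})$ from $\beta$. By Step 2, this zero is $\tilde\beta^P$. Taylor expansion yields
$$\tilde\beta^P-\beta=A_P^{-1}\psi_P(D_n)+o_p(r_P^{-1/2}). \tag{S.4}$$

For the weighted equation,
$$U_W(\beta)=\frac1N\sum_{X\cap D_n}w(x-\bar x_W)-\frac{\sum_{X\cap D_n}w}{\int_{D_n}w\lambda\,d\nu}\cdot\frac1N\int_{D_n}w(x-\bar x_W)\lambda\,d\nu .$$
The ratio is $1+O_p(r_W^{-1/2})$ and the last factor is $O_p(r_W^{-1/2})$. Thus $U_W(\beta)=\psi_W(D_n)+O_p(1/r_W)$.

Also $-\partial U_W(\beta)/\partial\theta^T=A_W+o_p(1)$, and $A_W$ is bounded above and below by (A.2) and (A.3). The contraction argument applies again. The zero is globally unique because $U_W$ is the gradient of a concave function that is strictly concave near that zero. So (S.4) holds with $W$ in place of $P$.

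*Step 4: the joint limit and $\hat\Omega$.* Let $\Delta=\operatorname{diag}(r_P^{1/2}I_p,\,r_W^{1/2}I_p)$ and $\xi_i=\Delta\zeta(C_i)$. These vectors are centered. By (S.3),
$$E|\xi_i|^2\le C/N,\qquad\sum_iE|\xi_i|^4\le C(r_P^{-1}+r_W^{-1})\to0,$$
so Lemma 1(ii) applies. Its covariance is $V_n=\Delta\Omega\Delta$, whose eigenvalues are bounded above by Lemma 1(i) and below by (A.4).

The estimates of $\beta$, $\bar x_P$ and $\tau$ substituted in $\psi_P$ have errors $O_p(r_P^{-1/2})$. Simultaneously for all blocks,
$$|\hat\psi_P(B)-\psi_P(B)|\le O_p(r_P^{-1/2})\,T_P(B)/N .$$
By (S.3) and Lemma 1(i), $ET_P(B)^2\le C(|B|^2+|B|N/r_P)$. Therefore
$$r_P\sum_B|\hat\psi_P(B)-\psi_P(B)|^2=O_p(\ell_n^d/N+1/r_P)=o_p(1).$$
The same calculation applies to $W$, and both sensitivity estimates are consistent by Step 3. The Cauchy–Schwarz inequality and Lemma 1(ii) now give $\Delta\hat\Omega\Delta-V_n=o_p(1)$.

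*Step 5: penalization.* We have $H=(\Delta J)^TV_n^{-1}(\Delta J)$ and $(\Delta J)^T(\Delta J)=r_nI_p$. So $H$ has eigenvalues of exact order $r_n$, and $(\hat H-H)/r_n=o_p(1)$. Put $\Gamma=\hat H/r_n$ and $z=\Gamma(\check\beta-\beta)$. Steps 3 and 4 give
$$r_n^{1/2}z=r_n^{-1/2}J^T\Omega^{-1}\zeta(D_n)+o_p(1). \tag{S.5}$$
The leading term is a bounded nonrandom matrix times $\sum_i\xi_i$, and has covariance $H/r_n$. By Lemma 1(ii), applied along subsequences on which these matrices converge, it is asymptotically normal.

With $v=\theta-\beta$, the criterion (3.2) divided by $r_n$ equals, up to a constant,
$$\tfrac12v^T\Gamma v-v^Tz+\sum_j\gamma_j|\beta_{(j)}+v_{(j)}| .$$
This is strictly convex with probability tending to one. Comparing its minimum with its value at $v=0$ gives $c|v|^2\le(|z|+\sqrt q\,a_n)|v|$, which proves (a).

The minimizer subject to $v_2=0$ satisfies $\Gamma_{11}v_1=z_1+O(a_n)$. At this point, the gradient of the quadratic part in the remaining coordinates is $\Gamma_{21}v_1-z_2=O_p(r_n^{-1/2})$. Under the assumption in (b), its entries are smaller than $b_n$ in absolute value with probability tending to one. The subgradient conditions for the unrestricted problem then hold, which proves (b).

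Under the assumption in (c), $\hat\beta_1-\beta_1=\Gamma_{11}^{-1}z_1+o_p(r_n^{-1/2})$, and (c) follows from (S.5).

For (d), let $J_1$ consist of the first $q$ columns of $J$, and let $L$ be the $q\times2p$ matrix $(0,\ A_{W,11}^{-1}(A_{W,11},A_{W,12}))$. Then $LJ_1=I_q$ and $L\Omega L^T=\Sigma_W$. The Gauss–Markov inequality gives
$$H_{11}^{-1}=(J_1^T\Omega^{-1}J_1)^{-1}\le L\Omega L^T=\Sigma_W .$$
The order of $\Sigma_W$ follows from Step 4. $\square$

### S3. Proof of Theorem 2

We use two priors on the covariates, chosen so that single events have the same mean distribution of marks under both. Call the grid cells of side $h$ pixels. Reveal $Z$, all coordinates of $x$ except the first, and the data in every pixel that meets $D_n$. This can only make estimation easier. Let the revealed coordinates be independent fair signs in each pixel.

Suppose first that $m\le1$. For $0\le t\le1$, add $t$ to the first coordinate of $\beta$ and take $\mu=\mu_0\cosh t$. Let the first covariate take the value $\sigma=\pm1$, independently over pixels, with probability $\pi_t(\sigma)=e^{-t\sigma}/(2\cosh t)$.

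Given the revealed variables and $\sigma$, the number $j$ of events in a pixel is Poisson with mean $aL_t(\sigma)$, where
$$L_t(\sigma)=\cosh t\cdot e^{(\beta_{(1)}+t)\sigma},\qquad a\le C\int_{\text{pixel}}Z .$$
The number $j'$ of dummy points is Poisson with mean $mh^d$. The sign $\sigma$ is seen only if $j+j'\ge1$, and locations within the pixel carry no information about $t$. By construction, $\pi_t(\sigma)L_t(\sigma)$ does not depend on $t$.

We claim that the Fisher information of the pixel for $t$ is at most $C(a^2+mh^d)$. If $a>1$, reveal $\sigma$ as well, which gives the bound $C(1+a)\le2Ca^2$. If $a\le1$, the score on the event $j+j'\ge1$ is
$$(j-1-aL_t)\,\partial_t\log L_t,\qquad|\partial_t\log L_t|\le2 .$$
The outcomes contribute to the information as follows.

- Those with $j=0$ and $j'\ge1$ contribute $O(mh^d)$.
- Those with $j=1$ contribute $O(a^3)$.
- Those with $j\ge2$ contribute $O(a^2)$.
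- The empty outcome has probability $e^{-mh^d}\sum_\sigma\pi_te^{-aL_t}$, which is bounded below. Since $\sum_\sigma\pi_t$ and $\sum_\sigma\pi_tL_t$ are constant in $t$, the derivative of this probability is $e^{-mh^d}\partial_t\sum_\sigma\pi_t(e^{-aL_t}-1+aL_t)=O(a^2)$. Its contribution is $O(a^4)$.

This proves the claim. There are at most $2^dN/h^d$ pixels, they are conditionally independent, and $Ea^2\le Ch^{2d}$. The total information is thus $I(t)\le CN(h^d+m)=Cr_n$.

If $m>1$, keep $\mu=\mu_0$ and fair signs for all $t$, and reveal $x$ entirely. Then $I(t)\le CN\le Cr_n$.

In either case, the total variation distance between the laws of the data at $0$ and at $t$ is at most $\frac12\int_0^tI(u)^{1/2}du$. This is at most $1/2$ for $t=2c\,r_n^{-1/2}$ and small $c$. So under one of the two priors, $T_n$ misses the true coefficient by at least $t/2$ with probability at least $1/4$. By the law of large numbers, both priors give $\mathcal X_n$ probability tending to one, and the result follows. $\square$

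### S4. Proof of Proposition 1

(i) Let $S=r_P^{1/2}a^T\psi_P(D_n)+r_W^{1/2}b^T\psi_W(D_n)$. Condition on $Y$ and on the random intensity $\Lambda$. Then $S$ is a first-order Poisson statistic plus $\sum_{s\ne u\in X}f(s,u)$, where
$$f(s,u)=\frac{r_P^{1/2}}{2N}\,k_h(s-u)\,e_\beta(s)e_\beta(u)\,\{a^Ty(s)+a^Ty(u)\}.$$
Its conditional variance is at least that of its second Wiener–Itô component, namely $2\iint f^2\Lambda(s)\Lambda(u)$ (Last and Penrose (2017, Ch. 12)). Taking expectations,
$$\operatorname{Var}S\ge\frac{c\,r_P}{N^2}\iint(k_h^2g)(s-u)\{a^Ty(s)+a^Ty(u)\}^2\ge\frac{2c\,r_P}{N^2}\int k_h^2g\int(a^Ty)^2\ge c'|a|^2 .$$
Here the cross term is nonnegative because $k_h^2g$ is positive semidefinite. Also $\int k_h^2g\ge\int k_h^2\ge ch^{-d}$, because $k_h^2(g-1)$ is positive semidefinite.

Given $\Lambda$, the processes $X$ and $Y$ are independent and Poisson. Hence
$$\operatorname{Var}\{b^T\psi_W(D_n)\}\ge c|b|^2(1+1/m)/N\ge c|b|^2/r_W .$$
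The triangle inequality and Lemma 1(i) then give $(\operatorname{Var}S)^{1/2}\ge c|b|-C|a|$. The two lower bounds together give $\operatorname{Var}S\ge c(|a|^2+|b|^2)$.

(ii) The shot-noise field $Z$ has all moments, so all product densities are bounded. With $\check\varphi(s)=\varphi(-s)$, the function $g-1=\kappa^{-1}\varphi*\check\varphi$ is continuous and positive semidefinite.

The parents together with their clusters form a Poisson process, with intensity measure $\Pi$, say. Let $\mathcal H_A\subset L^2(\Pi)$ consist of the functions of the part of a cluster in $A$ that vanish when this part is empty. Given the parent, the parts in disjoint sets $A$ and $A'$ are independent. If the sets are at distance at least $r$, one of them is at distance at least $r/2$ from the parent. Its part is nonempty with probability at most
$$\epsilon_r=\kappa^{-1}\sup\lambda\int_{|s|\ge r/2}\varphi .$$
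Apply the Cauchy–Schwarz inequality, first given the parent and then over parents. This gives $|\int ff'\,d\Pi|\le\epsilon_r^{1/2}\|f\|\|f'\|$ for $f\in\mathcal H_A$ and $f'\in\mathcal H_{A'}$.

A square-integrable function of $X\cap A$ has a Wiener–Itô expansion whose $j$th kernel lies in $\mathcal H_A^{\otimes j}$ (Last and Penrose (2017, Ch. 18)). Components of different orders are orthogonal. On the $j$th tensor powers, the bound above becomes $\epsilon_r^{j/2}$. Therefore $\rho^*(r)\le\epsilon_r^{1/2}\to0$. $\square$

### S5. Proof of Proposition 2

Let $v_n$ be the empirical variance of $x$ on $D_n$, and put $x_0=x-\bar x_P$.

The influence function for the slope from a first-order equation is $\sum_{X\cap D_n}F/\lambda$, for some $F$ supported in $D_n$ with $\int F=0$ and $\int Fx=1$. Its variance is
$$V=\int F^2/\lambda+\kappa^{-1}\|\check\varphi*F\|_2^2 .$$
Write $1=\int(\check\varphi*F)x_0+\int F(x_0-\varphi*x_0)$. Since $x$ is Lipschitz, $|x_0-\varphi*x_0|\le C\omega$. The Cauchy–Schwarz inequality gives $1\le VN\{\kappa v_n+O(\omega^2)+O(1/n)\}$. Hence
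$$N\sigma_{n,\mathrm{QL}}^2\ge\{\kappa v_n+O(\omega^2)+O(1/n)\}^{-1}. \tag{S.6}$$

For the pair equation, $o(1)$ refers to letting $n\to\infty$ and then $\omega\to0$. Put $k_0=k_h(0)$, $M_*=\mu/\kappa$ and $M_c=\lambda(c)/\kappa$, so that $e_\beta(c)=M_*/M_c$. Since $\omega/h\to0$ and $k_0\to\infty$, we have $k_0^{-1}\int k_hg\to1/\kappa$. Therefore
$$\tau/k_0=M_*+o(1),\qquad A_P/k_0=\kappa M_*^2v_n+o(1).$$

Generate each cluster by thinning a Poisson number of candidate offspring with mean $\sup\lambda/\kappa$. Let $n_c$ be the size of the cluster when the retention probabilities are evaluated at the parent $c$. Given the parents, the $n_c$ are independent and Poisson with means $M_c$.

Fix a cell $C_i\subset D^-$. Uniformly in $i$, the following hold with probability $1-o(1)$:

- no parent is within $Ch$ of the boundary of the cell;
- no two parents in the cell are within $Ch$ of each other;
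- evaluating the retention probabilities at the parents changes no thinning decision for these parents.

On this event, $N\psi_P(C_i)/k_0$ differs from
$$R_i=\sum_{c\in C_i}x_0(c)\,(M_*/M_c)^2\,n_c(n_c-1-M_c)$$
by at most $o(1)$ times a polynomial in the number of candidates with parents near the cell. Both variables are always bounded by such a polynomial, which has bounded moments of all orders. Their difference thus tends to zero in $L^2$, uniformly in $i$. The differences are centered and have a bounded range of dependence, so their sum has variance $o(N)$.

For a Poisson variable with mean $M_c$, the quantity $n_c(n_c-1-M_c)$ has mean zero and variance $2M_c^2+M_c^3$. Since $M_c\ge M_0$,
$$\operatorname{Var}\sum_iR_i=\kappa M_*^4\int_{D^-}x_0(c)^2\,\frac{2+M_c}{M_c^2}\,dc\le\kappa M_*^4\,N\{v_n+o(1)\}\,\frac{M_0+2}{M_0^2}.$$
Consequently,
$$N\sigma_n^2=\frac{N\operatorname{Var}\psi_P(D_n)}{A_P^2}\le\frac{M_0+2}{M_0^2\,\kappa v_n}+o(1).$$
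Comparison with (S.6) completes the proof. $\square$
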